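# A Short Convergence Proof for Dual Block Coordinate Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Tseng's convergence theorem for essentially cyclic block coordinate ascent on the dual of a separable convex program with one strictly convex, cofinite block. The proof evaluates the Lagrangian at three points and uses no directional derivatives. Under Tseng's assumptions, less two that prove unnecessary, we obtain his conclusions on primal boundedness, dual costs and multipliers. Optimality of a primal limit point is proved under a local regularity condition on the domain of the cost. The original proof also relies on this condition, and it is automatic in the usual cases. An example shows that it does not follow from the printed assumptions and that optimality can fail without it.

KEY WORDS: dual coordinate ascent, separable convex programming, constraint qualification

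## 1. Introduction

Consider the problem of minimizing a separable convex cost $f(x)=f_0(x_0)+\dots+f_K(x_K)$ subject to linear equations $Ex=b$ that tie each block $x_k$ to the block $x_0$. Its Lagrangian and dual functional are

$$L(x,p)=f(x)+\langle p,\,b-Ex\rangle,\qquad q(p)=\inf_x L(x,p).$$

Tseng [11] studied the method that maximizes $q$ over one block of multipliers at a time. Its special cases include Han's projection algorithm [5] and the method of multipliers. His main theorem [11, Proposition 2] asks for strict convexity of $f_0$ alone. The difficulty is that $q$ may be nondifferentiable and the multipliers unbounded, so that a small residual $b-Ex$ need not make $\langle p,b-Ex\rangle$ small. [A journal version is [12]. Our comments on statements and proofs refer only to the report [11].]

The proof in [11] starts from two estimates involving directional derivatives. It takes from Tseng and Bertsekas [13] a boundedness lemma and a semicontinuity property of these derivatives, and it refers to [13] for the arguments behind its two dual conclusions. Strong duality is obtained separately, from the theory of bifunctions. The other analyses known to us treat particular cases: quadratic $f_0$ [2, 4, 7], Bregman projections onto convex sets [1, 3], and strictly convex costs with linear constraints [6].

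In this paper we work directly with the inequality $q(p)\le L(w,p)$, for three choices of $w$.

1. A point on the segment from a fixed feasible point to the current iterate gives boundedness.
2. The midpoint of two successive iterates gives feasibility in the limit.
3. The reflection of a limit point through the current iterate, slightly shifted, cancels the term $\langle p,b-Ex\rangle$. This one step gives primal optimality, convergence of the dual costs and strong duality.

These devices have precedents. Midpoints are used in the proof of [11, Proposition 1], and intermediate points are used for Bregman distances in [10]. The shift toward a relative interior point comes from [11, 13]. The reflection appears in Pauwels [8, Lemma 4], who combines it with the semicontinuity lemma of [13] to study Bregman distances on polyhedra. Our contribution is to insert the shifted reflection into the Lagrangian, which makes that lemma and the separate duality arguments unnecessary.

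One assertion of [11] needs a correction. Optimality of the primal limit points is derived there from a local closedness property that the printed assumptions do not imply, and under those assumptions alone the assertion is false. We prove it under a weaker property, which we call regularity. All other assertions of the theorem are proved with no added hypothesis.

In §2 we describe the method and state the result, in §3 we prove it, and in §4 we show that regularity cannot be dropped. The proof does not depend on §4.

We write dom, cl and ri for effective domain, closure and relative interior. Besides elementary properties of convex functions, we use three textbook facts.

**(F1)** [9, Theorem 6.1] If $Q$ is convex, $x\in Q$ and $y\in\operatorname{ri}Q$, then $x+\delta(y-x)\in\operatorname{ri}Q$ for $0<\delta\le1$.

**(F2)** [9, Theorem 28.2] If a proper convex function has a finite infimum subject to linear equations, and some point in the relative interior of its domain satisfies them, then the Lagrangian dual attains its maximum and there is no duality gap.

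**(F3)** [9, Corollary 8.7.1] If one level set of a closed proper convex function is nonempty and bounded, then all its level sets are bounded.

## 2. The Method and Its Convergence

The program is

$$\begin{array}{ll}\text{Minimize}& f(x)=f_0(x_0)+\dots+f_K(x_K)\\ \text{subject to}& A_kx_0+B_kx_k=b_k,\quad k=1,\dots,K,\end{array}\tag{2.1}$$

where $f_k:\Re^{m_k}\to(-\infty,+\infty]$. We abbreviate the constraints as $Ex=b$ and call $x$ *feasible* if $Ex=b$ and $x\in\operatorname{dom}f$. Let $f^*$ be the optimal value and $g_k$ the conjugate of $f_k$.

**Assumption A:**

(a) Each $f_k$ is convex, lower semicontinuous, and continuous relative to its domain.

(b) $f_0$ is strictly convex and $g_0$ is finite everywhere. For each $k\ge1$, either $g_k$ is finite everywhere or $B_k$ has rank $m_k$.

(c) $\operatorname{dom}f=S\cap Q$, where $Q$ is convex and $P=\operatorname{cl}S$ is polyhedral, and some $y\in S\cap\operatorname{ri}Q$ satisfies $Ey=b$.

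**Assumption B:** For each $k\ge1$, the $k$th constraint has a solution in $\operatorname{ri}(\operatorname{dom}f_0)\times\operatorname{ri}(\operatorname{dom}f_k)$.

[The assumptions of [11] imply these. There $S$ and $Q$ are products of sets $S_k'$ and $S_k''$, one for each block, and the rank alternative also requires $\operatorname{dom}f_k$ to be closed.]

We fix $y$ as in Assumption A (c). If $g_k$ is finite, then $f_k(\xi)\ge M\|\xi\|-\max_{\|t\|\le M}g_k(t)$ for every $M>0$, so $f_k$ grows superlinearly.

With $p=(p_1,\dots,p_K)$, the Lagrangian separates as

$$L(x,p)=\langle p,b\rangle+\sum_{k=0}^K\big(f_k(x_k)-\langle t_k,x_k\rangle\big),\tag{2.2}$$

where $t_0=\sum_{k\ge1}A_k^Tp_k$ and $t_k=B_k^Tp_k$ for $k\ge1$. The term $k=0$ has a unique minimizer, namely $\nabla g_0(t_0)$. We write $t_k^r$ for $t_k$ at $p=p^r$.

**The Block Coordinate Relaxation (BCR) Algorithm.** Start from a vector $p^0$ and a minimizer $x^0$ of $L(\cdot,p^0)$. At iteration $r\ge1$, select an index $s=s^r\in\{1,\dots,K\}$. Obtain $p^r$ from $p^{r-1}$ by replacing block $s$ with any maximizer of $q$ over that block. Then take

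$$x_0^r=\nabla g_0(t_0^r),\qquad x_s^r\in\operatorname{argmin}\{f_s(\xi)\mid A_sx_0^r+B_s\xi=b_s\},\tag{2.3}$$

and keep the other blocks of $x^{r-1}$.

**Essentially Cyclic Rule:** For some $T$, any $T$ consecutive iterations select every index.

We call $\bar x\in\operatorname{dom}f$ **regular** if all points of $P\cap\operatorname{ri}Q$ sufficiently near $\bar x$ belong to $\operatorname{dom}f$. The proof in [11] asserts, just before its formula (A.11), that $S$ meets some closed ball about the limit point in a closed set. That property implies regularity.

**Proposition 1** *Let Assumptions A and B and the Essentially Cyclic rule hold. Then $\{x^r\}$ is bounded and its limit points are feasible. Moreover:*

*(a) If a limit point of $\{x^r\}$ is regular, then it solves (2.1) and $q(p^r)\to f^*$. Every limit point is regular if*

$$P\cap\operatorname{ri}Q\subseteq\operatorname{cl}(\operatorname{dom}f).\tag{2.4}$$

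*(b) If $\operatorname{cl}(\operatorname{dom}f)$ is polyhedral, then every limit point of $\{x^r\}$ solves (2.1) and $q(p^r)\to f^*$.*

*(c) If the set of maximizers of $q$ is nonempty and bounded, then the conclusions of (b) hold, $\{p^r\}$ is bounded, and every limit point of $\{p^r\}$ maximizes $q$.*

The three parts correspond to those of [11, Proposition 2]. Part (b) there also assumes that the directional derivatives of $f$ are bounded near a solution, which we do not need.

Condition (2.4) holds in each of the following cases.

- $S$ is polyhedral, since then $P=S$.
- $Q$ has interior points, since then $\operatorname{ri}Q$ is open and $S$ is dense in $P$.
- $S$ is convex and some $u\in Q$ lies in $\operatorname{ri}S=\operatorname{ri}P$. By (F1), each point of $P\cap Q$ is then approached within $S\cap Q$ along the segment from $u$.

For product sets it suffices that each block fall under one of these cases. In particular, (2.4) covers separable costs, as well as Han's projection problem when the polyhedral sets and the relative interiors of the other sets have a common point.

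## 3. Proof of Convergence

We begin with three lemmas. The first is the usual primal description of a dual step, as in [11].

**Lemma 1** *The algorithm is well defined, and $x^r$ minimizes $L(\cdot,p^r)$ for every $r$.*

**Proof:** Assume this for $r-1$, let $s=s^r$, and consider the problem

$$\begin{array}{ll}\text{Minimize}& f_0(x_0)+f_s(x_s)-\sum_{k\ne0,s}\langle p_k^{r-1},A_kx_0\rangle\\ \text{subject to}& A_sx_0+B_sx_s=b_s.\end{array}\tag{3.1}$$

Its cost is coercive on the constraint set. Indeed, $f_0$ is superlinear, and either $f_s$ is also superlinear, or $\|x_s\|=O(1+\|x_0\|)$ on that set and $f_s$ has an affine minorant. Hence (3.1) has a solution.

Up to a finite constant, the dual functional of (3.1) is $q$ as a function of block $s$. By (F2) and Assumption B, $p_s^r$ exists and every solution of (3.1) minimizes the terms $0$ and $s$ of (2.2) at $p^r$. Thus every solution has first block $x_0^r$, and (2.3) selects a solution. The terms of (2.2) with $k\ne0,s$ have not changed. Q.E.D.

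[If one assumes only that $q(p^0)$ is finite, the same argument shows that $x^T$ minimizes $L(\cdot,p^T)$, and we may start from there.]

By Lemma 1,

$$q(p^r)=f(x^r)+\langle p^r,b-Ex^r\rangle\le L(w,p^r)\qquad\text{for all }w.\tag{3.2}$$

The values $q(p^r)$ are nondecreasing, so by weak duality they have a finite limit $q^\infty\le f^*$. Also, for $k\ge1$ and $r\ge T$, the last iteration $\tau\le r$ that selected $k$ satisfies

$$A_kx_0^\tau+B_kx_k^r=b_k,\qquad r-T<\tau\le r.\tag{3.3}$$

**Lemma 2** *The sequence $\{x^r\}$ lies in a compact subset of $\operatorname{dom}f$.*

**Proof:** By continuity, choose $\varepsilon>0$ such that $f(w)\le f(y)+1$ whenever $w\in\operatorname{dom}f$ and $\|w-y\|\le\varepsilon$. Fix $k$ and $r$, and put $d=x_k^r-y_k$ and $\theta=\varepsilon/(\varepsilon+\|d\|)$. Let $w$ be $y$ with its $k$th block replaced by $y_k+\theta d$. Then $w\in\operatorname{dom}f$ and $\|w-y\|\le\varepsilon$, so (3.2) gives

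$$q(p^0)\le L(w,p^r)\le f(y)+1-\theta\langle t_k^r,d\rangle.$$

Set $c=f(y)+1-q(p^0)$. Since $x_k^r$ minimizes the $k$th term of (2.2),

$$f_k(x_k^r)-f_k(y_k)\le\langle t_k^r,d\rangle\le c/\theta=c\,\big(1+\|x_k^r-y_k\|/\varepsilon\big).\tag{3.4}$$

This bounds $\{x_k^r\}$ whenever $f_k$ is superlinear, and in particular for $k=0$. For every other $k$ the matrix $B_k$ is injective, so (3.3) bounds $\{x_k^r\}$. Now (3.4) bounds each $f_k(x_k^r)$ from above. Hence $\{x^r\}$ lies in a set $\{x\mid\|x\|\le\alpha,\ f(x)\le\alpha\}$, which is compact by lower semicontinuity. Q.E.D.

**Lemma 3** $Ex^r\to b$.

**Proof:** The vectors $p^r$ and $p^{r+1}$ differ only in a block whose constraint $x^{r+1}$ satisfies. Therefore $L(x^{r+1},p^r)=q(p^{r+1})$. Take $w=(x^r+x^{r+1})/2$. Since $L(\cdot,p^r)$ is $f$ plus an affine function, (3.2) gives

$$\begin{aligned}f(x^r)+f(x^{r+1})-2f(w)&=q(p^r)+q(p^{r+1})-2L(w,p^r)\\&\le q(p^{r+1})-q(p^r)\to0.\end{aligned}$$

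By Lemma 2 and continuity, every limit point $(u,v)$ of $\{(x^r,x^{r+1})\}$ satisfies $f(u)+f(v)\le2f((u+v)/2)$. As each $f_k$ is convex and $f_0$ is strictly convex, this forces $u_0=v_0$. Hence $x_0^{r+1}-x_0^r\to0$. By (3.3), the $k$th block of $Ex^r-b$ is $A_k(x_0^r-x_0^\tau)$ with $0\le r-\tau<T$, and so it tends to zero. Q.E.D.

**Proof of Proposition 1:** By Lemmas 2 and 3, $\{x^r\}$ is bounded and its limit points are feasible. Let $\{x^r\}_{r\in R}$ converge to $\bar x$. Since $q^\infty\le f^*\le f(\bar x)$, both the optimality of $\bar x$ and $q^\infty=f^*$ will follow from

$$q^\infty\ge f(\bar x).\tag{3.5}$$

(a) Let $\bar x$ be regular. Describe $P$ by finitely many linear inequalities. Choose an open ball $U$ about $\bar x$ on which the inequalities inactive at $\bar x$ hold, and such that $U\cap P\cap\operatorname{ri}Q\subseteq\operatorname{dom}f$. Define

$$z=\bar x+\delta(y-\bar x),\qquad w^r=z+2(x^r-\bar x),$$

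where $\delta\in(0,1]$ is small enough that $z\in U$. The point $z$ is feasible, and $w^r\to z$ along $R$. For large $r\in R$ we have $w^r\in U$, and also:

- $w^r\in P$. The inequalities active at $\bar x$ hold at $w^r$ because $w^r-\bar x$ is a nonnegative combination of $y-\bar x$ and $x^r-\bar x$. The others hold on $U$.
- $w^r\in\operatorname{ri}Q$. Indeed, $w^r$ lies in the affine hull of $Q$, and $z\in\operatorname{ri}Q$ by (F1).

Thus $w^r\in\operatorname{dom}f$. Since $b-Ew^r=2(b-Ex^r)$, (3.2) gives

$$q(p^r)\le L(w^r,p^r)=f(w^r)+2\big(q(p^r)-f(x^r)\big),$$

that is,

$$q(p^r)\ge2f(x^r)-f(w^r).$$

Passing to the limit along $R$ yields $q^\infty\ge2f(\bar x)-f(z)$. Letting $\delta\to0$ yields (3.5).

Now suppose (2.4) holds, and let $\bar x$ be any point of $\operatorname{dom}f$. By continuity, $f\le f(\bar x)+1$ on $V\cap\operatorname{dom}f$ for some open ball $V$ about $\bar x$. By lower semicontinuity the same bound holds on $V\cap\operatorname{cl}(\operatorname{dom}f)$, so this set lies in $\operatorname{dom}f$ (an observation from [13, Lemma 1]). Hence $\bar x$ is regular.

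(b) Assumption A (c) and (2.4) hold with $S=\operatorname{dom}f$ and $Q$ the whole space. Apply (a).

(c) As an infimum of affine functions, $q$ is concave and upper semicontinuous. By (F3), the set $\{p\mid q(p)\ge q(p^0)\}$ is bounded, and hence so is $\{p^r\}$. Lemma 3 and the equality in (3.2) then give $q^\infty=f(\bar x)$, which proves (3.5). Finally, each limit point $\bar p$ of $\{p^r\}$ satisfies $q(\bar p)\ge q^\infty=f^*\ge\sup q$. Q.E.D.

## 4. Regularity Cannot Be Dropped

Assumption A (c) restricts only the closure of $S$. It therefore allows $S$ to meet a face of $P$ in a curved set, as in the following program.

Let $K=2$, with $x_0,x_2\in\Re^2$ and $x_1=(v,\zeta,\omega)\in\Re^2\times\Re\times\Re$. Let $C\subset\Re^3$ be the convex hull of the origin and the arc $\{(t,t^2,1)\mid0\le t\le1\}$. Define

$$f_0(x_0)=\|x_0\|+\tfrac18\|x_0\|^8,\qquad f_1(x_1)=\begin{cases}\zeta&\text{if }x_1\in C\times\{0\},\\+\infty&\text{otherwise,}\end{cases}$$

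and let $f_2$ be the indicator function of $\{0\}$. The constraints are

$$-x_0+v=0,\qquad x_0-x_2=0.$$

The optimal value is $0$, attained at the origin.

The function $f_0$ is finite, strictly convex and superlinear, while $f_1$ and $f_2$ are linear on compact convex domains. Also $A_1=-I$ and $A_2=I$. Hence Assumptions A (a), A (b) and B hold, and all domains are closed. Assumption A (c) holds in the product form of [11], with $y=0$ and the convex sets

$$S_0'=S_0''=S_2''=\Re^2,\qquad S_2'=\{0\},$$
$$S_1'=(C\times\{0\})\cup\{\omega>0\},\qquad S_1''=\{\omega=0\}.$$

Thus the program satisfies every printed assumption of [11, Proposition 2 (a)].

**Proposition 2** *For this program, there are a starting point and a choice of block maximizers for which the BCR algorithm, in cyclic order, generates a sequence $\{x^r\}$ converging to a point of cost $1$.*

The run is constructed in Appendix A.

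## Appendix A

We construct the run claimed in Proposition 2. On $\operatorname{dom}f$, the Lagrangian of the program in §4 is

$$L(x,p)=\big(f_0(x_0)-\langle p_2-p_1,x_0\rangle\big)+\big(\zeta-\langle p_1,v\rangle\big).$$

For $n\ge1$, write $\sigma=n^{1/5}$ and put

$$v_n=(\sigma^{-1},\sigma^{-2}),\qquad\pi_n=(\sigma+1)(2,-\sigma),\qquad u_n=\nabla f_0(v_n)=(1+\|v_n\|^7)\frac{v_n}{\|v_n\|}.$$

The function $\langle\pi_n,(t,t^2)\rangle=(\sigma+1)(2t-\sigma t^2)$ has its unique maximum at $t=1/\sigma$, with value $1+1/\sigma>1$. Hence $(v_n,1)$ is the unique minimizer of $\zeta-\langle\pi_n,v\rangle$ over $C$.

For $n\ge2$, let $h=n^{1/5}-(n-1)^{1/5}$ and $d_n=\pi_{n-1}-\pi_n$. Then

$$d_n=h\,(-2,\ 2\sigma+1-h),\qquad\langle d_n,v_n\rangle=h(1-h)\sigma^{-2}.$$

As $n\to\infty$, we have $h\sim\sigma^{-4}/5$ and $\|v_n\|\sim\sigma^{-1}$. Therefore

$$\langle u_n,d_n\rangle\sim\sigma^{-5}/5,\qquad\|d_n\|^2=O(\sigma^{-6}),\qquad\|u_n\|^2=1+O(\sigma^{-7}).$$

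So there is an $N\ge1$ such that $\|u_n-d_n\|<1$ for all $n>N$.

Start at $p^0=(\pi_N,\pi_N+u_N)$. For $n=N+1,N+2,\dots$, update block 2 and then block 1 as follows:

$$(\pi_{n-1},\ \pi_{n-1}+u_{n-1})\ \to\ (\pi_{n-1},\ \pi_n+u_n)\ \to\ (\pi_n,\ \pi_n+u_n).$$

After the first update, $p_2-p_1=u_n-d_n$ lies in the unit disc, which is $\partial f_0(0)$. The unique minimizer of $L(\cdot,p)$ is then $x_0=0$, $x_1=(v_{n-1},1,0)$, $x_2=0$, and it satisfies constraint 2.

After the second update, $p_2-p_1=u_n$. The unique minimizer is then $x_0=v_n$, $x_1=(v_n,1,0)$, $x_2=0$, and it satisfies constraint 1.

Both updates are exact block maximizations. Indeed, if a minimizer $x$ of $L(\cdot,p)$ satisfies constraint $s$, and $p'$ differs from $p$ only in block $s$, then $q(p')\le L(x,p')=L(x,p)=q(p)$.

By Lemma 1, these minimizers are the iterates $x^r$. They converge to the point with $x_0=x_2=0$ and $x_1=(0,0,1,0)$, whose cost is $1$. Q.E.D.
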